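# Very Large Neighborhoods with Provably Good Local Optima for the Metric TSP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study neighborhood search for the symmetric traveling salesman problem with the triangle inequality, where the neighborhood of a tour may not depend on the costs. The locality gap of a neighborhood is the worst ratio of a local optimum to a global optimum. For k-opt with fixed k, the gap grows as a power of the number n of cities. We give a neighborhood that can be searched exactly in polynomial time and has locality gap $O(\log^3 n)$. We give a second one that can be searched in time $n^{O(\log n)}$ and has constant locality gap. In both cases, $O(n\log n)$ best-improvement steps from any tour reach the guarantee. The two neighborhoods belong to one family, with widths 16 and $O(\log n)$. Within this family, a constant gap requires width $(\log n)^{\Omega(1)}$. We also prove that every neighborhood of polynomial size has gap $n^{\Omega(1)}$, however large its extended neighborhood may be.

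## 1. Introduction

An instance of the *metric TSP* consists of a set V of $n\ge 3$ cities and symmetric nonnegative costs c that satisfy the triangle inequality. We write OPT for the least cost of a tour. A *neighborhood structure* N assigns to each tour T a set N(T) of tours. As in Orlin and Sharma [2002], this set is independent of c. Without that requirement, one could insert the output of an approximation algorithm into N(T).

A tour T is *locally optimal* if no tour in N(T) is cheaper. The *locality gap* of N is the least $\alpha=\alpha(n)$ such that every locally optimal tour of every metric instance costs at most $\alpha\cdot\mathrm{OPT}$. To *search* N(T) is to find a cheapest tour in it.

Orlin and Sharma call two neighborhoods LO-equivalent if they have the same local optima on all instances. The largest neighborhood that is LO-equivalent to N is its *extended neighborhood* $N^*$. They observed that an exponential neighborhood may be a small one in disguise: 2-opt* contains at least $(n/2-2)!$ tours, yet its local optima are those of 2-opt. They also hypothesized that large extended neighborhoods lead to better local optima. This raises a basic question. Can an efficiently searchable neighborhood guarantee substantially better tours than the extended neighborhood of every small one?

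Without the triangle inequality, no polynomially searchable neighborhood has a bounded gap unless P = NP (Papadimitriou and Steiglitz [1977]). In the metric case, the gap of 2-opt is of order $\sqrt n$ (see Hougardy et al. [2020]). For fixed k, Chandra et al. [1999] proved that the gap of k-opt is $\Omega(n^{1/(2k)})$. Zhong [2021] improved this bound, and proved an upper bound of $O(n^{1/k})$ for k-opt and for a version of the Lin–Kernighan heuristic. Many exponential neighborhoods can be searched in polynomial time; see Deineko and Woeginger [2000] and Ahuja et al. [2002]. To our knowledge, none has been shown to have gap $n^{o(1)}$ on general metrics.

We answer the question affirmatively. Our results, all for the metric TSP, are the following.

(1) We define the *sweep neighborhood* $S_w$ of width w, which can be searched in time $n^{O(w)}$.

(2) The polynomially searchable neighborhood $S_{16}$ has locality gap $O(\log^3 n)$.

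(3) There is a constant K such that $S_w$ has constant locality gap whenever $w\ge K\log n$.

(4) For each fixed integer $a\ge1$, every neighborhood of size at most $n^a$ has gap $\Omega(n^{1/(400a)})$. The same then holds for its extended neighborhood.

(5) There is a constant $\gamma>0$ such that $S_w$ has gap $\Omega((\log n)^\gamma)$ whenever $w\le(\log n)^\gamma$. Thus the gap in (2) and the width in (3) are best possible for sweep neighborhoods, up to the power of $\log n$.

These results concern what local optimality can guarantee. The constants are large, and the resulting algorithms do not compete with Christofides' algorithm.

Several ingredients come from earlier work. Ergun and Orlin [2006] and Bompadre and Orlin [2005] obtain neighborhoods by restricting a dynamic program for the TSP, and Cygan et al. [2017] exploit the treewidth of a k-opt move. The connection between local optima and girth is due to Chandra et al. and to Zhong, and our Lemma 2 is a variant of Zhong's argument. In Section 4 we charge edges to the shortening of a tree across scales. This idea resembles the analysis of light spanners (Borradaile et al. [2019]) and of rectifiable curves (Jones [1990]). Dynamic programming over regions that a tour crosses only a few times is familiar from approximation schemes such as that of Bartal et al. [2016].

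Section 2 defines the sweep neighborhood. Section 3 proves (2), Section 4 proves (3), and Section 5 proves (4) and (5). Section 6 lists open questions. All logarithms have base 2.

## 2. The Sweep Neighborhood

In this section, we define the neighborhood, show how to search it, and give the test that we use to find improving moves.

An edge *crosses* a set $U\subseteq V$ if exactly one of its ends is in U. For a multigraph H, let $\delta_H(U)$ be the number of its edges that cross U, and let c(H) be its total cost.

Let $w\ge2$. A tour T′ belongs to $S_w(T)$ if the cities can be ordered so that every prefix U of the order satisfies
$$\delta_T(U)\le w\quad\text{and}\quad\delta_{T'}(U)\le w .$$
The order may depend on T′. Using the order of T itself, we see that $S_2$ contains the pyramidal neighborhood, and so is exponentially large, and that $S_{k+2}$ contains k-opt.

**Theorem 1.** *The neighborhood $S_w(T)$ can be searched with $n^{O(w)}$ arithmetic operations.*

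**Proof.** A tour T′ induces $\delta_{T'}(U)/2$ disjoint paths on a nonempty proper subset U, where a single city counts as a path. Let a *state* consist of a set $U\ne V$ with $\delta_T(U)\le w$, together with the pairs of ends of at most w/2 paths that partition U. The edges of T crossing U determine U up to complementation, so there are $n^{O(w)}$ states.

A transition adds one city and joins it to no path, to an end of one path, or to ends of two different paths. A final transition joins the last city to both ends of a single path. Each transition is charged the cost of its new edges. The sequences of transitions from the empty state to the end build exactly the tours of $S_w(T)$. A shortest path computation finds the best one. ♦

For a tour T of positive cost, put $\lambda=c(T)/(2n)$. We call T *w-stable* if every tour of $S_w(T)$ costs more than
$$c(T)-\lambda/4=\Bigl(1-\frac1{8n}\Bigr)c(T).$$
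Every local optimum of positive cost is w-stable. The edges of T shorter than λ cost at most c(T)/2 in total. The others have lengths between λ and OPT, and $\mathrm{OPT}\le 2n\lambda$.

**Lemma 1.** *Suppose that T is w-stable, and let H be a connected multigraph on V with even degrees. If the cities can be ordered so that $\delta_T(U)\le w$ and $\delta_H(U)\le w$ for every prefix U, then $c(H)>c(T)-\lambda/4$.*

**Proof.** Follow an Euler tour of H and skip repeated cities. This gives a tour T′ whose edges replace edge-disjoint trails of H, so $c(T')\le c(H)$. If an edge of T′ crosses U, then so does some edge of its trail. Hence $T'\in S_w(T)$. ♦

## 3. A Polylogarithmic Gap for Constant Width

In this section, we show that a stable tour cannot have many long edges among a few small clusters. Lemmas 2 and 3 share the following assumption.

(∗) E is a set of edges of T, each of length at least $\ell\ge\lambda$. The ends of these edges are covered by m sets of cities, each of diameter at most ℓ/4.

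We call the sets *clusters*, and we may take them to be disjoint and nonempty, so that $m\le n$. A pair of cities in one cluster is *short*.

**Lemma 2.** *If T is w-stable with $w\ge6\lceil\log n\rceil$, then (∗) implies $|E|\le3m$.*

**Proof.** Suppose that $|E|>3m$. Every component of T − E meets a cluster, so T − E together with all short pairs has at most m components. Choose $F\subseteq E$ with $|F|\le m-1$ that connects them.

View E − F as a loopless multigraph on the clusters. It has more than 2m edges, and so has a subgraph of minimum degree at least 3. It therefore contains a cycle R with $s\le2\lceil\log n\rceil$ edges, where s = 2 is allowed.

Delete R from T. In each cluster of the cycle, join the two ends of R by a short edge, unless they coincide. All degrees are now even. The s components of T − R can be connected by s − 1 short pairs, because R avoids F. Add two copies of each of these pairs.

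We have added at most 3s − 2 short edges, so the cost has fallen by at least ℓ/4. In the order of T, at most 3s edges cross any prefix. This contradicts Lemma 1. ♦

With constant width we cannot use an arbitrary cycle. Both the cycle and the edges that restore connectivity must now follow the order of T.

**Lemma 3.** *If T is 16-stable, then (∗) implies $|E|=O(m\log^2n)$.*

**Proof.** Write $T=v_1,\dots,v_n,v_1$, and discard $v_nv_1$ from E if it is present. The edge $v_{i-1}v_i$ has *time* i, *tail* $v_{i-1}$ and *head* $v_i$. For an edge of E at time i, define:

- p(i), the time of the last earlier edge of E with the same head cluster;
- q(i), the time of the first later edge of E with the same tail cluster.

Both exist for all but 2m edges. Reversing the numbering interchanges the two gaps i − p(i) and q(i) − i. We may thus assume that at least half of the edges for which both exist satisfy
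$$i-p(i)\le q(i)-i. \tag{1}$$

*Selecting edges.* Let $b=\lceil\log n\rceil$. For each tail cluster, divide its edges satisfying (1), in order of time, into blocks of b + 2. Ignore an incomplete last block.

Let $t_0<\dots<t_{b+1}$ be the times in a block. Some j with $1\le j\le b$ has $t_{j+1}-t_j\le t_j-t_0$, since otherwise $t_{b+1}-t_0>2^b\ge n$. Select the edge at one such time $t_j$. Since $q(t_j)\le t_{j+1}$, inequality (1) gives $p(t_j)\ge t_0$. Hence
$$p(i)>i'\quad\text{whenever selected edges at times } i'<i \text{ have the same tail cluster.} \tag{2}$$
The number M of selected edges is at least $(|E|-2m)/(2b+4)-m$. It suffices to prove that $M\le m\log(2m)$, so suppose otherwise.

*Finding two increasing walks.* Form a bipartite multigraph with a tail node and a head node for each cluster, whose edges are the selected edges. A walk may traverse edges in either direction. It is *increasing* if its times strictly increase.

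We use a counting argument of the kind used for gossip problems. Insert the edges in order of time, and let a(u) count the increasing walks ending at u, including the empty walk. Inserting uv replaces both a(u) and a(v) by their sum, which multiplies $\prod_u a(u)$ by at least 4. Since $4^M>(2m)^{2m}$, some a(u) finally exceeds 2m. Thus two distinct increasing walks have the same start and the same end.

Choose such a pair of least total length; one of the walks may be empty. The walks share no edge. Indeed, if they used an edge in the same direction, their parts before it or their parts after it would form a shorter pair. If they used it in opposite directions, we could stop one just after the edge and the other just before it. The two walks therefore form a closed trail, with edge set R.

*The move.* Delete R from T, and add short edges of two kinds.

- *Links.* When consecutive edges of the closed trail meet at a head node, join their heads. When they meet at a tail node, join their tails.
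- *Chords.* For an edge of R at time i, add two copies of $v_iv_{p(i)}$, unless it meets the preceding edge of its own walk at a head node.

The resulting multigraph H has even degrees. Every $v_i$ with $i\ge2$ has a neighbor of smaller index, through an edge of T, a link or a chord. So H is connected. At most 3|R| short edges were added, and hence $c(H)\le c(T)-\ell/4$.

Consider a prefix $\{v_1,\dots,v_j\}$ and one of the two walks. Since its times increase, at most one of its head links and one of its tail links cross the prefix. By (2), the chord of any edge but the first lies between the time of that edge and the time of its predecessor. So at most one such doubled chord crosses the prefix. The doubled chord of the first edge may also cross it.

Each walk thus contributes at most six crossing edges. At most two more links close the trail, and at most two edges of T cross. The total is at most 16, which contradicts Lemma 1. ♦

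**Theorem 2.** *In a metric instance, every 16-stable tour costs $O(\log^3n)\cdot\mathrm{OPT}$. In particular, $S_{16}$ has locality gap $O(\log^3n)$.*

**Proof.** Let $\ell=2^j\lambda\le\mathrm{OPT}$ with $j\ge 0$. Cutting an optimal tour into pieces covers V by at most $5\,\mathrm{OPT}/\ell$ sets of diameter at most ℓ/4. By Lemma 3, the edges of T with lengths in $[\ell,2\ell)$ cost $O(\log^2n)\cdot\mathrm{OPT}$. There are O(log n) such classes, and together they account for at least half of c(T). ♦

## 4. A Constant Gap for Logarithmic Width

In this section, we prove the following theorem.

**Theorem 3.** *There are absolute constants K and C such that, if $w\ge K\log n$, then every w-stable tour of a metric instance costs at most $C\cdot\mathrm{OPT}$. In particular, $S_w$ then has locality gap at most C.*

Lemma 2 bounds the cost of each length class by O(OPT). The difficulty is to avoid adding these bounds over all classes. We will show that, apart from edges whose cost we can bound directly, the edges of T run along nearly straight paths of total length O(OPT). A single sweep along such a path can then remove edges of all scales at once.

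Let T be w-stable, and put $\varepsilon=1/64$ and $k=\lfloor w/8\rfloor$. Take K large enough that Lemma 2 applies and $\varepsilon k\ge3$. The implied constants below do not depend on K.

Fix $r\in\{0,\dots,7\}$. Put $\ell_i=2^r\,256^i\lambda$ for those $i\ge0$ with $\ell_i\le\mathrm{OPT}$. Let $E_i$ consist of the edges of T with lengths in $[\ell_i,2\ell_i)$, and say that they have *level* i. There are O(log n) levels, and $4\ell_{i-1}=\varepsilon\ell_i$. Our goal is to prove
$$\sum_i c(E_i)=O\Bigl(\mathrm{OPT}+\frac{\log n}{k}\,c(T)\Bigr). \tag{3}$$

Map each city v to the vector $(c(v,u))_{u\in V}$. This embeds the instance isometrically in $\mathbb R^n$ with the maximum norm, and we draw T there as a closed polygon.

We work with trees whose edges are intervals of positive length, each mapped onto a segment of $\mathbb R^n$ at constant speed at most 1. Distinct points of a tree are kept distinct even if their images coincide. We write $\|x-y\|$ for the distance between images, ρ(x, y) for the distance along the tree under discussion, and |P| for the length of a subset P.

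Let $H_{-1}$ be a minimum spanning tree on the distinct locations of the cities, so that $|H_{-1}|\le\mathrm{OPT}$. Figure 1 constructs $H_i$ from $H_{i-1}$.

> **Procedure** *Simplify*(i), with $\ell=\ell_i$
>
> 1. Root $H_{i-1}$ at any point. Keep only the root and the points that have a descendant at tree distance at least εℓ.
> 2. Let Z be the set of points whose degree in the remaining tree is not 2.
> 3. **While** the current tree has points x and y with $\rho(x,Z)>7\ell$, $\|x-y\|\le6\ell$ and $\rho(x,y)>\|x-y\|+2\varepsilon\ell$, **do**:
>    - let x′ be the point at tree distance $\|x-y\|+2\varepsilon\ell$ from x on the path to y;
>    - delete the open arc from x to x′;
>    - add a new edge xy of length $\|x-y\|+\varepsilon\ell$;
>    - add x, x′ and y to Z.
> 4. Return the tree as $H_i$, and the set Z as $Z_i$.

**Figure 1. Simplifying the tree at level i.**

An arc deleted in Step 3 is shorter than 7ℓ, and so contains no point of Z. It follows that each exchange yields a tree, that Z always contains all points of degree other than 2, and that Step 3 never deletes a point of Z. Each exchange shortens the tree by εℓ, so the procedure terminates.

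Let G consist of $H_{-1}$ and all edges ever added. Every $H_i$ is a subset of G. Call $x\in H_i$ *clean* if $\rho(x,Z_i)>7\ell_i$. The stopping rule says that, in $H_i$,
$$\rho(x,y)\le\|x-y\|+2\varepsilon\ell_i\quad\text{if } x \text{ is clean and } \|x-y\|\le6\ell_i. \tag{4}$$

**Lemma 4.** *We have $\sum_i|Z_i|\,\ell_i=O(\mathrm{OPT})$ and $|G|=O(\mathrm{OPT})$. Moreover, every city is within $2\varepsilon\ell_i$ of $H_i$ or of an arc deleted in Step 3 at level i.*

**Proof.** Below each leaf left by Step 1, other than the root, a path of length $\varepsilon\ell_i$ was removed. These paths are disjoint. A tree has no more branch points than leaves. Each exchange adds at most three points to Z and saves $\varepsilon\ell_i$. Therefore
$$|Z_i|\,\ell_i=O\bigl(|H_{i-1}|-|H_i|+\ell_i\bigr).$$
Summing over i gives the first bound. Each new edge has length at most a constant times the saving of its exchange, which gives the second.

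Assume inductively that every city is within $\varepsilon\ell_i$ of $H_{i-1}$. A point removed in Step 1 is within $\varepsilon\ell_i$ of a point that is kept. This proves the last assertion at level i. A point deleted in Step 3 is within $(3+\varepsilon)\ell_i$ of an end of its arc, and that end lies in $Z_i$. So every city is within $4\ell_i=\varepsilon\ell_{i+1}$ of $H_i$, which completes the induction. ♦

Call $e\in E_i$ *routed* if one of its ends is within $2\varepsilon\ell_i$ of a clean point of $H_i$. Fix such a point $a_e$. Lemma 4 supplies a point $b_e$ within $2\varepsilon\ell_i$ of the other end.

We claim that $b_e\in H_i$. Otherwise $b_e$ lies on a deleted arc, so some $z\in Z_i$ has $\|a_e-z\|\le(5+5\varepsilon)\ell_i$. Then (4) gives $\rho(a_e,z)<7\ell_i$, although $a_e$ is clean.

We call $a_e$ and $b_e$ the *anchors* of the two ends of e. The path $P_e$ between them in $H_i$ is the *route* of e. By (4),
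$$c(e)-4\varepsilon\ell_i\le|P_e|\le\|a_e-b_e\|+2\varepsilon\ell_i\le(2+6\varepsilon)\ell_i. \tag{5}$$
In particular, $P_e$ avoids $Z_i$. Let $B_e$ be the closed ball in $\mathbb R^n$ of radius $3\ell_i$ about $a_e$. It contains the image of $P_e$.

We call a routed edge $e\in E_i$ *good* if both of the following hold:

1. $P_e$ contains no point of $Z_j$ for any j > i;
2. the polygon T has length at most $\varepsilon k\ell_i$ inside $B_e$, counted with multiplicity.

**Lemma 5.** *Each point of $\mathbb R^n$ lies in O(1) balls $B_e$ of any one level. The edges of $\bigcup_iE_i$ that are not good have total cost $O(\mathrm{OPT}+c(T)\log n/k)$.*

**Proof.** Suppose that all ends of some set of edges from $E_i$ lie within $2\varepsilon\ell_i$ of a union of h arcs, each of length at most $20\ell_i$. Cut the arcs into pieces of length at most $\ell_i/8$. Lemma 2 then shows that the set has O(h) edges.

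Consider the level-i balls that contain a given point, and fix one of them, $B_e$. The other centers are within $6\ell_i$ of $a_e$. By (4) and (5), all the corresponding routes lie in the same component of $H_i-Z_i$, within tree distance $10\ell_i$ of $a_e$. That component is an arc, so there are O(1) such balls.

The points of $H_i$ that are not clean, together with the arcs deleted in Step 3, are covered by $O(|Z_i|)$ arcs of length at most $7\ell_i$. Both ends of an unrouted edge lie within $2\varepsilon\ell_i$ of these arcs. So there are $O(|Z_i|)$ unrouted edges at level i. By Lemma 4, their cost over all levels is O(OPT).

A point of $Z_j$ lies on O(1) routes of each lower level, and the corresponding edges cost $O(\ell_j)$ altogether. Hence the edges that violate condition 1 cost O(OPT).

Finally, the lengths of T inside the balls of one level sum to O(c(T)). So $O(c(T)/(k\ell_i))$ edges of level i violate condition 2, at a cost of O(c(T)/k) per level. ♦

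We next describe the move associated with a good edge e of level i. Write $\ell=\ell_i$. Let $R_e$ be the set of good edges of lower level whose routes are contained in $P_e$. These edges lie inside $B_e$, so $c(R_e)\le\varepsilon k\ell$.

For $R\subseteq R_e$, list the 2|R| ends of its edges in the order of their anchors along $P_e$, breaking ties in a fixed way. A city may occur twice in the list. Let A(R) be the walk through the list. Each end of an edge e′ is within $2\varepsilon c(e')$ of its anchor, and so
$$c(A(R))\le3\ell+8\varepsilon\,c(R). \tag{6}$$

For $t\in[0,3\ell]$, let $U(t)=\{v\in V:\|v-a_e\|\le t\}$. Call t *thin* if
$$\delta_T(U(t))+\delta_{A(R_e)}(U(t))\le k,$$
and *thick* otherwise. Distance from $a_e$ is a 1-Lipschitz function. Hence the integral of the left side over $[0,3\ell]$ is at most $\varepsilon k\ell+c(A(R_e))\le3\varepsilon k\ell$. Thus
$$\text{the thick values have measure at most } 3\varepsilon\ell. \tag{7}$$
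We say that e *captures* an edge of $R_e$ if that edge crosses U(t) for some thin t.

**Lemma 6.** *The edges captured by a good edge of level i cost at most $9\ell_i$ in total.*

**Proof.** Let $R\neq\emptyset$ be the set of captured edges. Delete R from T. Add one copy of the first, third, fifth, … edge of A(R), and two copies of each of its other edges. Discard loops.

Each entry of the list receives one or three new edges, so the resulting multigraph H has even degrees. It is connected, because every component of T − R contains an entry. By (6),
$$c(H)\le c(T)-\tfrac34c(R)+6\ell.$$

For each edge of R, choose a thin t such that the edge crosses U(t). These sets, together with ∅ and V, form a chain. Call the differences of consecutive sets *layers*. Order the cities layer by layer, and within each layer in the order of T.

Let U be a prefix lying between consecutive sets $U'\subset U''$ of the chain. An edge that crosses U either crosses U′ or U″, or has both ends in the layer $U''\setminus U'$.

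- At most 2k edges of T, and at most 4k edges of H, cross U′ or U″.
- At most two edges of T inside the layer cross U.
- Each edge of R has its ends in different layers, so this layer contains at most 2k entries of the list. At most 3k new edges therefore lie inside it.

Hence $\delta_T(U)$ and $\delta_H(U)$ are at most $7k+2\le w$. Lemma 1 gives $\tfrac34c(R)<6\ell+\ell/4$. ♦

Process the good edges from the highest level down. Declare an edge to be a *leader* if no leader captures it. The *private part* of a leader e is the part of $P_e$ that lies on no route of a lower-level leader.

**Lemma 7.** *The private part of a leader e of level i has length at least $\ell_i/2$.*

**Proof.** Write $\ell=\ell_i$, and let e′ be a leader of level j < i whose route meets $P_e$. We first show that $P_{e'}$ is contained in $P_e$ or contains an end of $P_e$.

Every point of $P_{e'}$ has degree 2 in $H_j$. By condition 1, no later edge is attached at such a point. The tree $H_i$ lies in the union of $H_j$ and the later edges. So if a point of $P_{e'}$ is interior to $P_e$, then $P_e$ follows $H_j$ on both sides of that point. If $P_{e'}$ contains no end of $P_e$, then $P_{e'}\cap P_e$ is both open and closed in $P_{e'}$, and so equals $P_{e'}$.

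Parametrize $P_e$ by length $s\in[0,L]$, starting at $a_e$, and let $g(s)=\|P_e(s)-a_e\|$. The function g is 1-Lipschitz, so $h(s)=s-g(s)$ is nondecreasing. We have h(0) = 0, and $h(L)\le2\varepsilon\ell$ by (5).

A lower-level route has length at most εℓ. If it contains an end of $P_e$, then the bound on h shows that it meets $P_e$ only within parameter distance 3εℓ of that end. Such routes cover at most 6εℓ of $P_e$.

It remains to consider the routes contained in $P_e$. Let Q be the set of s for which g(s) is thick. The image of $[0,L]\setminus Q$ under g contains every thin value in [0, g(L)]. By (7), this image has measure at least $L-5\varepsilon\ell$. Since g is 1-Lipschitz, $|Q|\le5\varepsilon\ell$.

Let $J=[s,s']$ be the route of a lower-level leader e′. By (5), the ends of e′ are within |J|/8 of their anchors. Since e does not capture e′, every t with
$$g(s)+|J|/8<t<g(s')-|J|/8$$
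is thick. The function g takes all of these values on J, and so
$$|Q\cap J|\ge g(s')-g(s)-\tfrac14|J|=\tfrac34|J|-\bigl(h(s')-h(s)\bigr).$$
For pairwise disjoint intervals J of this kind, summing gives $\tfrac34\sum|J|\le7\varepsilon\ell$.

Any finite family of intervals has a disjoint subfamily that covers at least half of its union. So these routes cover at most 20εℓ. By (5), the private part has length at least $(1-4\varepsilon-6\varepsilon-20\varepsilon)\ell\ge\ell/2$. ♦

**Proof of Theorem 3.** Private parts of different levels are disjoint. By Lemma 5, each point of G lies in O(1) private parts of one level. Lemmas 4 and 7 now show that the sum of $\ell_i$ over all leaders, each taken at its own level, is $O(|G|)=O(\mathrm{OPT})$.

Every good edge is a leader or is captured by one. By Lemma 6, the good edges cost O(OPT). Together with Lemma 5, this proves (3).

Now sum (3) over the eight values of r, and add the edges shorter than λ. For an absolute constant C′,
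$$c(T)\le\tfrac12c(T)+C'\,\mathrm{OPT}+C'\,\frac{\log n}{k}\,c(T).$$
If K is large enough, the last term is at most c(T)/4. Then $c(T)\le4C'\,\mathrm{OPT}$. ♦

**Corollary 1.** *Start from any tour of a metric instance, and repeatedly move to a cheapest neighbor. After O(n log n) moves, the cost is $O(\log^3n)\cdot\mathrm{OPT}$ if the neighborhood is $S_{16}$, and at most $C\cdot\mathrm{OPT}$ if it is $S_w$ with $w\ge K\log n$.*

**Proof.** The initial cost is at most $n\cdot\mathrm{OPT}$. While the cost exceeds the stated bound, the tour is not stable, so the next move multiplies the cost by at most 1 − 1/(8n). ♦

## 5. Lower Bounds on the Locality Gap

In this section, we show that no small neighborhood can match Theorem 2, and that constant width cannot match Theorem 3. Both proofs use a randomized version of the high-girth instances of Chandra et al. [1999].

Fix a tour T on n cities, with n large. Let D and g be positive integers with $2\le D\le n^{1/5}$ and $(2D+1)^g\le\sqrt n$. Color the cities independently and uniformly with $m=\lceil n/D\rceil$ colors.

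A *ring* is a sequence of $q\ge1$ disjoint oriented subpaths of T, each containing an edge, with at most g edges in total, such that the last city of each subpath has the color of the first city of the next, cyclically. The expected number of rings is at most
$$\sum_{r\le g}\sum_{q}\binom{r-1}{q-1}(2n/m)^q\le2(2D+1)^g\le2\sqrt n.$$

*Isolate* the first city of every ring, and every city whose color class has more than $D^2$ members. By Markov's inequality, the expected number of cities of the second kind is at most n/D. So with probability at least 1/2, at most 4n/D cities are isolated.

Form a multigraph Γ from T by identifying the non-isolated cities of each color. Let c be the shortest path distance in Γ. A cycle of length at most g in Γ would give a ring whose first city is not isolated, so there is no such cycle. In particular, c(T) = n. Doubling a spanning tree of Γ shows that, with probability at least 1/2,
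$$c(T)/\mathrm{OPT}\ge D/12. \tag{8}$$
Zero costs can be avoided by adding a tiny constant to all costs, which preserves local optimality.

For another tour T′, call the edges of $T\setminus T'$ *removed* and those of $T'\setminus T$ *new*. Together they decompose into closed alternating trails. If T′ is cheaper than T, then one of these trails is *improving*: it has s removed edges, and its new edges cost less than s.

**Lemma 8.** *An improving trail has more than g/2 removed edges.*

**Proof.** Replace its new edges by shortest paths in Γ. If $s\le g/2$, we obtain a closed walk with fewer than g edges. This walk lies in a tree, and so uses each edge an even number of times. Every removed edge therefore lies on one of the shortest paths. Their total length is then at least s, a contradiction. ♦

**Theorem 4.** *Fix an integer $a\ge1$. If $|N(T)|\le n^a$ for some n-city tour T, then N and $N^*$ have locality gap $\Omega(n^{1/(400a)})$.*

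**Proof.** Take $t=2a$, $g=96t$ and $D=\lfloor n^{1/(400a)}\rfloor$. With probability 1 − o(1), every color class has at most $\Delta=n^{1/4}$ members. In what follows, every event is intersected with this one.

Call two cities *close* if their colors are equal, or are the colors of the two ends of an edge of T. Cities that are not close have distance at least 2.

Fix $T'\in N(T)$ with s new edges. If T′ is cheaper than T, then more than half of its new edges join close cities, and s > 48t by Lemma 8. Call a t-tuple of new edges *separated* if its 2t ends are distinct and pairwise nonadjacent on T. Choosing one edge excludes at most 12. So a cheaper T′ has at least $(s/4)^t$ separated tuples of close pairs, among at most $s^t$ tuples.

Fix a separated tuple, and let U be its set of ends. Reveal the colors outside U, and then those in U one at a time. Let $\Gamma_0$ be the graph on the colors formed by the edges of T that avoid U. We may assume that its degrees are at most 2Δ. Call $u\in U$ a *hit* if its color is

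- the color of a T-neighbor of U, or
- equal or $\Gamma_0$-adjacent to the color of an earlier city of U.

Given the past, each city is a hit with probability at most $10t\Delta/m$. Every close pair of the tuple contains a hit. So all t pairs are close with probability at most $4^t(10t\Delta/m)^t$.

By Markov's inequality, T′ is cheaper than T with probability at most $(160t\Delta/m)^t=O(n^{-1.1a})$. A union bound shows that T is locally optimal with probability 1 − o(1). For some coloring, (8) holds as well. Finally, N and $N^*$ have the same local optima. ♦

**Theorem 5.** *There is a constant $\gamma>0$ such that $S_w$ has locality gap $\Omega((\log n)^\gamma)$ whenever $w\le(\log n)^\gamma$.*

**Proof.** Take $D=\lfloor(\log n)^\gamma\rfloor$, $g=\lfloor\log n/(2\log(2D+1))\rfloor$ and $r=\lfloor g/2\rfloor$. Suppose that some $T'\in S_w(T)$ is cheaper than T. By Lemma 8 and averaging, an improving trail has a portion with r removed edges and r − 1 new edges, whose new edges cost at most r. Replacing these new edges by shortest paths gives a walk W in Γ with at most 2r steps. Its edges form a tree. We show that such a walk is unlikely to exist.

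*Shapes.* Follow W, keeping a list of the cities seen at each node of the tree. Each step uses an edge of T. It leaves either from one of at most $D^2$ listed cities at the current node, or from a city not yet seen. In the second case we say that a new *strand* begins.

An edge used for the first time leads to a new node of the tree. Hence the strands grow into disjoint subpaths of T, and their images are edge-disjoint paths of the tree.

The *shape* of W records, for each step, the position in the list (or that a strand begins), the direction along T, and whether the step is a removed edge of the portion. There are $D^{O(r)}$ shapes. The shape and the starting cities of the $q\le2r$ strands determine W, without reference to the coloring. Each starting city but the first must have the color of a specified earlier city. This has probability $m^{-(q-1)}$.

*Many strands contain removed edges.* Let q′ be the number of such strands. At least r/2 − 1 new edges of the portion have length at most 1. The ends of such an edge are not adjacent on T, so they lie on different strands.

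Root the tree. When two strands meet at a node, at most one of them contains the edge to its parent, so the other has its highest point there. It follows that one end of each new edge of length at most 1 is within distance 1 of the highest point of its strand. A strand has at most three such cities, and each meets at most two new edges. Hence $6q'\ge r/2-1$, and $q'\ge r/13$ for large n.

*Few orders are possible.* Orient and number T, and represent each of the r removed edges by its head. List these cities in the order that certifies $T'\in S_w(T)$. Their order along T and their order along the trail define two Hamiltonian paths on this list. These paths are shortcuts of trails in $T\cup T'$, so each crosses every prefix at most 2w times.

Such a path can be encoded by scanning the list. Each city closes at most two of at most 2w pending edges, and opens at most two. There are therefore $w^{O(r)}$ possibilities for the order along T of the first, second, …, r-th removed edge of W.

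Given the shape and this order, there are at most $n^q/q'!$ choices for the starting cities, since q′ of the strands contain heads whose relative order is prescribed. As $w\le D$, the probability that W exists is at most
$$n\,D^{O(r)}\big/\lceil r/13\rceil!\,.$$
We have $r\log D\le\tfrac14\log n$, so the numerator is $n^{O(1)}$, with an exponent independent of γ. The denominator is $n^{(1-o(1))/(52\gamma)}$. For small γ, the ratio tends to zero. So some coloring makes T locally optimal and satisfies (8). ♦

## 6. Conclusions

Orlin and Sharma showed that the size of a neighborhood can be misleading, since a very large neighborhood may have the local optima of a small one. For the metric TSP, we have shown that very large neighborhoods can nevertheless give much stronger guarantees. Every neighborhood that is LO-equivalent to one of polynomial size has a gap that grows as a power of n. In contrast, a polynomially searchable sweep neighborhood has a polylogarithmic gap, and a quasi-polynomially searchable one has a constant gap.

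We do not know whether any cost-independent neighborhood that is searchable in polynomial time has a constant gap. Theorem 5 excludes sweep neighborhoods of bounded width, but it does not address other constructions. The correct power of log n for bounded width is also open. Finally, our moves reverse portions of the tour, so the asymmetric problem will require different arguments.
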